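# TIGHT WORST-CASE BOUNDS FOR COST-OBLIVIOUS VEHICLE ROUTING WITH GENERAL CONCAVE ROUTE COSTS

Claude

*Autonomous unpublished manuscript*

We study capacitated vehicle routing with unsplit demands, an unlimited fleet and symmetric metric distances. The cost of a route is a nonnegative, nondecreasing function of its length and its number of customers, concave in each argument. Without knowing this function, one can arrange the $n$ customers in polynomial time in a single sequence that, for every such function, can be cut into routes costing $O(\log n/\log\log n)$ times the optimum. This order of growth is best possible, even in the Euclidean plane and with unlimited computation. If the cost depends on a fixed number $d$ of additive attributes, one being the number of customers and all having polynomially bounded range, the best ratio is $\Theta((\log n/\log\log n)^d)$. For the same model with the cost function known, we give a randomized polynomial-time heuristic with expected ratio $O(\log\log n)$. If in addition $d=1$ and the demands are equal, a constant ratio is attained.

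Anily, Bramel and Simchi-Levi (1994) describe a vehicle routing problem in which a route of length $v$ through $u$ customers costs $f(v,u)$, with $f$ concave in each argument. It contains both bin packing and classical capacitated routing. They analyze the case in which $f$ depends on $u$ alone, and find that sorting the items by size and cutting the list into bins comes within a factor of 1.75 of the optimum for all such functions at once.

In this paper we determine, up to constant factors, how far this phenomenon extends to the full routing model.

An example shows what can reasonably be asked. Place $n$ customers of demand $1/n$ at the ends of $n$ unit spokes leaving the depot. For $f=1$ a single route is optimal. For $f=vu$ it is optimal to serve each customer separately, at total cost $2n$. A solution with $p$ routes costs $p$ in the first case and at least $2n^2/p$ in the second, so one of its two ratios is at least $\sqrt n$. Thus the routes cannot in general be fixed before the cost is known. We instead fix the *sequence* of customers, and let only the cutting points depend on the cost.

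Our main result is that the best possible ratio for such a sequence has order $\log n/\log\log n$. For subadditive costs, such as distance plus a concave handling cost, the cutting points can be fixed in advance too.

Sections 1 and 2 give the model and notation, and Section 3 compares the results with earlier work. Section 4 replaces the geometry of an instance by a collection of short paths that is good for all cost functions. Section 5 constructs the sequence and proves the matching lower bounds. Section 6 shows that knowledge of the cost function permits an exponentially smaller ratio. Section 7 lists what remains unresolved.

## 1. THE MODEL AND MOTIVATION

There are $n$ customers and a depot, numbered 0. Distances are symmetric and satisfy the triangle inequality. Customers may share a location. Customer $i$ is at distance $r_i>0$ from the depot and has demand $w_i\in(0,1]$.

Each customer also has $d\ge1$ attributes $a_{i1},\dots,a_{id}\in[1,N]$, where $a_{i1}=1$ and $N\ge\max\{n,16\}$. The case $d=1$, for which we take $N=\max\{n,16\}$, is the model of Anily, Bramel and Simchi-Levi.

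A *route* is a nonempty sequence of customers. Its length $v$ is the distance driven from the depot through the sequence and back. It is *feasible* if its total demand is at most 1. Its cost is $f(v,u)$, where $u=(u_1,\dots,u_d)$ lists its attribute totals, so that $u_1$ is its number of customers. We must partition the customers into feasible routes of minimum total cost.

Let $\mathcal F_d$ be the class of functions $f:[0,\infty)^{d+1}\to[0,\infty)$ with the following properties.

*Monotonicity.* The function is nondecreasing in each argument.

*Concavity.* The function is concave in each argument when the others are fixed.

The class contains several familiar costs:

- distance plus a concave handling cost, $v+g(u_1)$;
- the economic-order cost $\sqrt{u_1(K+v)}$ of jointly replenishing identical retailers;
- the cheapest of several affine tariffs with nonnegative coefficients;
- the expected cost $(K+v)(1-e^{-\gamma u_2})$ of repeating a trip if some delivered item fails, when item $i$ works independently with probability $e^{-\gamma a_{i2}}$.

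The last example is not jointly concave.

## 2. NOTATION AND DEFINITIONS

Let $Z_f^*$ be the optimal cost. A *master tour* is an ordering $\sigma$ of all customers. A *split* of a sequence cuts it into consecutive feasible routes, each driven in the given order. Let $Z_f^\sigma$ be the minimum cost of a split of $\sigma$. It is found by a shortest-path computation using $O(n^2)$ evaluations of $f$ (Beasley 1983). A master tour is *cost-oblivious* if it is computed without reference to $f$.

Data are rational and logarithms are to base 2. The number $d$ is fixed, and hidden constants depend only on $d$. We write $w(X)=\sum_{i\in X}w_i$, and similarly for other quantities.

A *type* $t$ is a triple $(c_t,L_t,u_t)$, with $L_t$ and all $u_{tk}$ positive, such that $f(L_t,u_t)\le c_t$. A feasible route *fits* $t$ if its length is at most $L_t$ and its attribute totals are at most $u_t$. A nonnegative concave function satisfies $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. Hence

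$$f(v,u)\le c_t\max\{1,v/L_t\}\prod_{k=1}^d\max\{1,u_k/u_{tk}\}.\tag{1}$$

The size of customer $i$ relative to $t$ is

$$z_{it}=\prod_{k=1}^d(1+a_{ik}/u_{tk})-1.$$

Expanding the product into $2^d-1$ monomials shows that

$$\sum_{i\in X}z_{it}\le 2^d\quad\text{if $X$ fits $t$}.\tag{2}$$

We use two elementary facts.

**Property 1.** *A sequence of nonnegative weights with total $W$ can be cut into at most $1+2W$ segments, each of which is a single element or has weight at most 1.*

**Proof.** Use next-fit. Any two adjacent segments together weigh more than 1. ∎

**Property 2.** *Given finitely many affine functions of one variable, the points at which a specified function is the lowest-indexed minimizer form an interval.*

**Proof.** These points solve a system of linear inequalities. ∎

## 3. BRIEF OVERVIEW OF EARLIER HEURISTICS

For $f=v$, cutting a traveling salesman tour gives a constant ratio (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987). Blauth, Traub and Vygen (2023) improve the constants.

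For concave $f=f(u_1)$, Epstein and Levin (2012) give a cost-oblivious heuristic with asymptotic ratio 1.5, and an asymptotic approximation scheme when $f$ is known. Jaykrishnan and Levin (2024) obtain such a scheme without concavity.

Anily and Federgruen (1990) treat Euclidean problems with costs depending on both arguments, and prove asymptotic optimality under probabilistic assumptions. We know of no published worst-case bound for the general model. The generic approach, greedy set covering, needs $f$, and its standard analysis loses a factor of $\log n$. In network design, Goel and Post (2012) construct one tree that is within a constant of optimal for all concave flow costs.

Table I summarizes our results, with $\Lambda=\log N/\log\log N$. All upper bounds are attained in polynomial time. The lower bounds need no complexity assumption.

**Table I.** Worst-Case Ratios

| Attributes | Demands | Cost functions | Cost-oblivious master tour | $f$ known |
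|---|---|---|---|---|
| $d=1$ | Equal | Jointly concave in $\mathcal F_1$ | $\Theta(1)$ | $O(1)$ |
| $d=1$ | Equal | $\mathcal F_1$ | $\Theta(\Lambda)$ | $O(1)$ |
| $d=1$ | Arbitrary | Jointly concave in $\mathcal F_1$ | $\Theta(\Lambda)$ | $O(\log\log N)$, expected |
| Fixed $d\ge1$ | Arbitrary | $\mathcal F_d$ | $\Theta(\Lambda^d)$ | $O(\log\log N)$, expected |

Several tools are borrowed. The doubling in Lemma 2 comes from the minimum latency method of Blum et al. (1994), used for simultaneous approximation by Golovin et al. (2008). Its majorization step parallels the lower bound of Anily, Bramel and Simchi-Levi. Sorting by a ratio to obtain consecutive groups follows Chakravarty, Orlin and Rothblum (1985). The final count in Theorem 4 is the familiar grid bound on crossing numbers (see Chazelle and Welzl 1989). Sampling trees and attaching the missed customers, as in Theorem 5, follows the approach of Bosman and Olver (2020) to inventory routing.

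## 4. PRELIMINARIES

For each integer power $\rho$ of 2, *ring* $\rho$ consists of the customers with $\rho/2<r_i\le\rho$. A *petal* of radius $\rho$ is a sequence of customers in that ring whose path length, excluding travel to and from the depot, is at most $\rho$.

A nonempty subsequence of a petal is a petal. A route formed by concatenating petals has length at most three times the sum of their radii.

**Lemma 1.** *The customers of a route of length $L$ can be partitioned into petals whose radii are each at most $L$ and sum to at most $12L$.*

**Proof.** Let $s_i$ be the distance driven on reaching customer $i$. Interpolating the distances to the depot linearly between stops gives a 1-Lipschitz function $r(s)$ on $[0,L]$.

In ring $\rho$, let the first unassigned customer $i$ lead a new petal, consisting of all unassigned customers $j$ of the ring with $s_j\le s_i+\rho$. Repeat until the ring is exhausted. Note that $\rho<2r_i\le L$.

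Associate with this petal the interval $[s_i,s_i+\rho/4]$, which lies in $[0,L]$. The intervals of one ring are disjoint, and on them $\rho/4<r(s)\le5\rho/4$. Thus any $s$ belongs to intervals of at most three rings. The lengths $\rho/4$ therefore sum to at most $3L$. ∎

We next construct petals that compete with those of every solution. We use the polynomial-time algorithm of Garg (2005), which finds a tree through the depot and at least $k$ customers whose length is at most twice the minimum. By replicating customers, it also handles a quota on the total of integer masses in $\{1,\dots,n\}$.

**Lemma 2.** *Let $Y$ be a subset of a ring, with integer masses $\mu_i\in\{1,\dots,n\}$. One can partition $Y$ in polynomial time into a family $\mathcal P$ of petals such that*

$$\sum_{P\in\mathcal P}\varphi(\mu(P))\le36\sum_{O\in\mathcal O}\varphi(\mu(O))$$

*for every partition $\mathcal O$ of $Y$ into petals and every nonnegative, nondecreasing concave function $\varphi$.*

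**Proof.** Let $\rho$ be the radius, and run Garg's algorithm for every quota. For $k=1,2,4,\dots$, take the heaviest tree returned whose length is at most $4\rho k$. Any $k$ petals lie on a tree through the depot of length at most $2\rho k$. The chosen tree therefore has at least their mass.

Double and shortcut this tree, and cut the resulting path into at most $8k+1\le9k$ petals. Delete customers used earlier and add the remaining petals to $\mathcal P$. All of $Y$ is used once $k\ge|Y|$.

For any integer $k\ge1$, fewer than $36k$ petals have been created by the end of the first stage whose parameter is at least $k$. Hence the $36k$ heaviest petals of $\mathcal P$ have at least the mass of any $k$ petals of $\mathcal O$.

Sort $\mathcal P$ by nonincreasing mass and bundle it in groups of 36. There are at most $|\mathcal O|$ bundles, and their masses $M_j$, padded with zeros, majorize the masses in $\mathcal O$. Karamata's inequality gives $\sum_j\varphi(M_j)\le\sum_O\varphi(\mu(O))$. The petals of bundle $j$ contribute at most $36\varphi(M_j)$. ∎

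*Procedure* **P** applies Lemma 2 to each ring of a given set $Y$. We always compare its output with the *reference petals*, obtained by applying Lemma 1 to each optimal route and deleting the customers outside $Y$. The function $\varphi$ may differ from ring to ring.

Define the *price* of a petal $P$ of radius $\rho$ under type $t$ as

$$p_t(P)=c_t\Big[\frac{\rho}{L_t}+\Big(1+\frac{\rho}{L_t}\Big)\sum_{i\in P}(z_{it}+w_i)\Big].$$

**Lemma 3.** *For every type $t$, a concatenation of petals has a split of cost at most $3c_t+27\sum_Pp_t(P)$.*

**Proof.** Put $y_i=z_{it}+w_i$. By Property 1, cut each petal $P$ into at most $1+2y(P)$ pieces, each a single customer or of $y$-weight at most 1. Give a piece $S$ of radius $\rho$ the new weight

$$x(S)=\rho/L_t+(1+\rho/L_t)y(S).$$

The total new weight $W$ satisfies $c_tW\le3\sum_Pp_t(P)$.

Apply Property 1 to the sequence of pieces, obtaining at most $1+2W$ routes. A route of $x$-weight at most 1 is feasible, has length at most $3L_t$, and has attribute totals at most $u_t$. By (1), it costs at most $3c_t$. Any other route is a single piece $S$. It is feasible, and (1) bounds its cost by

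$$3c_t(1+\rho/L_t)(1+y(S))=3c_t(1+x(S)).$$

The total cost is at most $3c_t(1+3W)$. ∎

## 5. ANALYSIS OF COST-OBLIVIOUS HEURISTICS

### 5.1. The Master Tour

**Theorem 1.** *For fixed $d$, a deterministic polynomial-time heuristic constructs a master tour $\sigma$ such that, for every $f\in\mathcal F_d$,*

$$Z_f^\sigma\le O\big((\log N/\log\log N)^d\big)\,Z_f^*.$$

Lemma 2 will control the prices. The difficulty is the term $3c_t$ in Lemma 3, which is incurred at every change of type along the tour. The first phase of the heuristic forms blocks with enough demand to pay this term. It leaves over so little demand that the second phase can order the rest without regard to capacity.

Set

$$\beta=1+\lceil(\log N)^{1/(d+3)}\rceil,\qquad J=1+\lfloor\log_\beta N\rfloor,\qquad \theta=n/J^d.$$

Then $J=\Theta(\log N/\log\log N)$ and $\beta^{d+2}=O(J)$. The *scale* of a number $x\in[1,N]$ is $\lfloor\log_\beta x\rfloor$, and takes at most $J$ values. Give customer $i$ the mass $\mu_i=\lceil nw_i\rceil$. A feasible route has mass at most $2n$.

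Customers are of the same *kind* if their corresponding attributes have the same scales. They are in the same *group* if, in addition, their masses have the same scale. There are at most $J^{d-1}$ kinds and $J^d$ groups. For customers $i,j$ of the same kind,

$$z_{it}\le\beta^dz_{jt}\quad\text{for every type }t.\tag{3}$$

The heuristic, called **MT**, is as follows.

*Phase 1.* Apply **P** to each group, with masses $\mu_i$. A petal of mass at least $\theta$ forms a *block* by itself. Divide the other petals of the group into *rows* according to the scale of their mass. Sort each row by nonincreasing *density*, defined as radius divided by mass. Cut the row into blocks, closing a block as soon as its mass reaches $\theta$. Remove the first block of every row, and call its customers *residual*. List all other blocks in any order.

*Phase 2.* Apply **P** to the residual customers of each kind, with unit masses. Divide the petals of each kind into rows according to the scale of their number of customers. Sort each row by radius, and append the rows to the list.

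Phase 1 has at most $J^{d+1}$ rows, whose blocks have mass less than $2\theta$. Hence

$$\text{the residual customers have total demand at most }2J.\tag{4}$$

For the analysis, fix $f$ and an optimal solution with routes $X_t$. Let type $t$ consist of the cost, length and attribute totals of $X_t$, so that $\sum_tc_t=Z_f^*$.

**Lemma 4.** *The blocks listed in Phase 1 have splits of total cost $O(J^d)Z_f^*$.*

**Proof.** For a group $G$, let $\zeta_{Gt}=1/n+\max_{i\in G}z_{it}/\mu_i$. By (3), each $i\in G$ satisfies

$$z_{it}+w_i\le\zeta_{Gt}\mu_i\le\beta^{d+1}z_{it}+\mu_i/n.\tag{5}$$

Define

$$\psi_G(\rho,M)=\min_t c_t\Big[\frac{\rho}{L_t}+\Big(1+\frac{\beta\rho}{L_t}\Big)\zeta_{Gt}M+\frac M\theta\Big].$$

This is nonnegative, nondecreasing and concave in $M$. Write $\psi(P)$ for its value at the group, radius and mass of $P$.

Apply Lemma 2, and bound the value of each reference petal of $X_t$ by the term for $t$. In each group these petals have radii at most $L_t$, summing to at most $12L_t$. By (2) and (5), the sum over all petals of Phase 1, including those removed, satisfies

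$$\sum_P\psi(P)\le36\sum_tc_t\big[12J^d+(1+\beta)(2^d\beta^{d+1}+2)+2J^d\big]=O(J^d)Z_f^*.\tag{6}$$

We charge each listed block to this sum.

**Case 1.** (The block is a petal $P$ of mass at least $\theta$.) For the type attaining $\psi(P)$, we have $c_t+p_t(P)\le\psi(P)$. Lemma 3 gives a split of cost at most $27\psi(P)$.

**Case 2.** (The block belongs to a row of group $G$ and scale $h$.) Put

$$\pi_t(\delta)=c_t\Big[\frac{\delta}{L_t}+\Big(1+\frac{\beta^{h+1}\delta}{L_t}\Big)\zeta_{Gt}+\frac1\theta\Big],\qquad \pi=\min_t\pi_t.$$

These functions are nondecreasing. A petal $P$ of the row with radius $\rho$, mass $M$ and density $\delta$ satisfies $\rho\le\beta^{h+1}\delta\le\beta\rho$. Consequently,

$$p_t(P)\le M\pi_t(\delta)\quad\text{for all }t,\qquad M\pi(\delta)\le\psi(P).\tag{7}$$

Let $\delta_0$ be the largest density in the block, and choose $t$ attaining $\pi(\delta_0)$. Then $c_t\le\theta\pi(\delta_0)$, and by (7) the prices in the block sum to at most $2\theta\pi(\delta_0)$. Lemma 3 gives a split of cost at most $57\theta\pi(\delta_0)$.

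The preceding block of the row has mass at least $\theta$, and its densities are at least $\delta_0$. By (7), its $\psi$-values sum to at least $\theta\pi(\delta_0)$. Charge the cost to that block.

Each petal is charged at most once, and for at most $57\psi(P)$. The claim follows from (6). ∎

**Lemma 5.** *The rows listed in Phase 2 have splits of total cost $O(J^d)Z_f^*$.*

**Proof.** Let $K$ be the set of residual customers of one kind, and let $z_{Kt}=\min_{i\in K}z_{it}$. Define

$$\varphi_t(\rho,m)=c_t\Big[\frac{\rho}{L_t}+\Big(1+\frac{\rho}{L_t}\Big)mz_{Kt}\Big],$$

and write $\varphi(P)=\min_t\varphi_t(\rho,|P|)$ for a petal of radius $\rho$. Lemmas 1 and 2, with (2), show that the petals of $K$ satisfy

$$\sum_P\varphi(P)\le A,\qquad\text{where }A=36(12+2^{d+1})Z_f^*.$$

In a row of scale $h$, assign each petal to the lowest-indexed $t$ minimizing $\varphi_t(\rho,\beta^h)$. These functions are affine in $\rho$. By Property 2, the petals assigned to one type are consecutive. Apply Lemma 3 to each such stretch. The terms $3c_t$ total at most $3Z_f^*$ per row.

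For a petal $P$ assigned to $t$, we have

$$c_t\rho/L_t\le\varphi_t(\rho,\beta^h)\le\varphi(P)\le A.$$

Using $|P|<\beta^{h+1}$ and (3), we obtain

$$p_t(P)\le\beta^{d+1}\varphi_t(\rho,\beta^h)+c_t(1+\rho/L_t)w(P)\le\beta^{d+1}\varphi(P)+(Z_f^*+A)w(P).$$

There are at most $J^{d-1}$ kinds and $J^d$ rows. By (4), the total cost is at most

$$3J^dZ_f^*+27\big[J^{d-1}\beta^{d+1}A+2J(Z_f^*+A)\big]=O(J^d)Z_f^*.\qquad∎$$

**Proof of Theorem 1.** Heuristic **MT** runs in polynomial time and does not use $f$. The splits of Lemmas 4 and 5 together form a split of its output. ∎

Call $f$ *subadditive* if $f(x+y)\le f(x)+f(y)$ for all argument vectors $x,y$. Every sum $h(v)+g(u_1)$ of nonnegative, nondecreasing concave functions is subadditive.

**Corollary 1.** *Cutting the output of* **MT** *by next-fit gives one set of routes whose cost is $O((\log N/\log\log N)^d)Z_f^*$ for every subadditive $f\in\mathcal F_d$.*

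**Proof.** A feasible segment meets at most two next-fit routes. The common refinement of the next-fit split and the best split for $f$ therefore costs at most $2Z_f^\sigma$. Merging its pieces back into the next-fit routes does not increase the cost, by the triangle inequality, monotonicity and subadditivity. ∎

### 5.2. Equal Demands and Jointly Concave Costs

**Theorem 2.** *Let $d=1$ and let all demands be equal. One can construct in polynomial time a master tour with $Z_f^\sigma=O(Z_f^*)$ for every jointly concave $f\in\mathcal F_1$.*

**Proof.** Suppose a vehicle holds $Q$ customers. Apply **P** to all customers with unit masses. Sort the petals by the key $\rho(1/m+1/Q)$, where $\rho$ is the radius and $m$ the number of customers.

Fix $f$. At the length and cardinality of optimal route $t$, take a supporting affine function $\alpha_t+b_tv+e_tu\ge f(v,u)$. Its coefficients are nonnegative because $f$ is nonnegative on the whole quadrant. Put

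$$\chi_t(\rho,m)=b_t\rho(1+m/Q)+(e_t+\alpha_t/Q)m.$$

The reference petals of route $t$ contain at most $Q$ customers in all. By Lemma 1, their $\chi_t$-values sum to at most 24 times the cost of that route. By Lemma 2, the values $\min_t\chi_t$ of our petals sum to $O(Z_f^*)$.

Assign each petal to its lowest-indexed minimizer. Since $\chi_t/m$ is affine in the key, each $t$ receives a consecutive stretch. Cut this stretch after every $Q$ customers. This creates at most $1+\sum m/Q$ routes, and a petal meets at most $2+m/Q$ of them. The stretch thus costs at most $\alpha_t+6\sum\chi_t$. Finally, $\sum_t\alpha_t\le Z_f^*$. ∎

### 5.3. Lower Bounds

Neither equal demands nor joint concavity can be dropped from Theorem 2. Both proofs below bound an average of ratios over a fixed list of cost functions. They therefore also bound the expected ratio of a randomized master tour.

The first bound uses only total distance and the flat costs $\min\{u,k\}$ of Anily, Bramel and Simchi-Levi. Since any set of routes is a split of some master tour, it also shows that Corollary 1 is tight for $d=1$.

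**Theorem 3.** *For all sufficiently large $n$, there is an instance in the Euclidean plane, with $d=1$ and at most $n$ customers, on which every master tour has ratio $\Omega(\log n/\log\log n)$ for $f=v$ or for some $f=\min\{u,k\}$.*

**Proof.** For an integer $J\ge2$, let $B=16J^4$, $g=B^J$ and $q=g^2$. Put the depot at the origin. At each point of $\{1,\dots,g\}^2$, and for each $j=1,\dots,J$, place $B^j$ customers of *class* $j$ and demand $B^{-J-2j}$. Class $j$ has $qB^j$ customers and fills exactly $S_j=B^{J-j}$ vehicles. There are at most $2B^{3J}$ customers, so we may take $J=\Omega(\log n/\log\log n)$.

One vehicle can serve a whole grid row with a route of length at most $4g$. Thus the optimum for $f=v$ is at most $4q$.

Let $k_j=qB^{j-1}/S_j$ and $f_j=\min\{u,k_j\}$. Serving classes $j,\dots,J$ by full vehicles and all other customers singly gives

$$Z_{f_j}^*\le2S_jk_j+2qB^{j-1}=4qB^{j-1}.$$

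Suppose $\sigma$ has ratio at most $J^2$ for every $f_j$. In its best split for $f_j$, at most $4J^2S_j$ routes have $k_j$ or more customers. Let $I_j$ be their union, and put $\varepsilon=4J^2/B$. Then:

1. At most $4J^2qB^{j-1}$ customers lie outside $I_j$. They include at most a fraction $\varepsilon$ of class $j$.
2. The demand of $I_j$ is at most $4J^2S_j$. Hence $I_j$ contains at most a fraction $\varepsilon$ of each class $i<j$.
3. The first and last customers of the routes in $I_j$ occupy at most $8J^2S_j\le2\varepsilon q$ grid points.

A *visit* is a maximal segment of $\sigma$ at one location. Choose a uniform grid point, and at that point a uniform customer of each class. For $i<j$, with probability at least $1-4\varepsilon$, the chosen customer of class $j$ is in $I_j$, that of class $i$ is not, and the point is not among those in item 3. The two customers then belong to different visits.

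With probability at least $1-2\varepsilon J^2=1/2$, this holds for all pairs. So at least half the grid points receive at least $J$ visits. In any split, each visit begins with a move of length at least 1. The ratio for $f=v$ is therefore at least $(Jq/2)/(4q)=J/8$.

Give weight $1/2$ to $f=v$ and weight $1/(2J)$ to each $f_j$. Whether or not the supposition holds, the weighted average ratio is at least $J/16$. ∎

**Theorem 4.** *Fix $d\ge1$. For all sufficiently large $N$, there is an instance on a star, with at most $N$ customers, attributes in $[1,N]$ and equal demands summing to 1, on which every master tour has ratio $\Omega((\log N/\log\log N)^d)$ for some $f\in\mathcal F_d$.*

**Proof.** For an integer $J\ge2$, let $Q=J^{d+1}$, $B=2Q^3$ and $H=(d+2)J$. There is a *cell* of customers for each $x=(x_0,\dots,x_d)\in\{1,\dots,J\}^{d+1}$. Write $|x|=\sum_kx_k$.

Cell $x$ has $s_x=B^{x_0+x_1+|x|}$ spokes of its own, each of round-trip length $\ell_x=B^{-x_1-|x|}$. At the end of each spoke are $B^{H-x_0-|x|}$ customers. For $k\ge2$, their $k$th attribute is $B^{J+x_k-x_1}$. The total length $V_{x0}$ and the attribute totals $V_{xk}$ of the cell satisfy

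$$V_{x0}=B^{x_0},\quad V_{x1}=B^{H+x_1},\quad V_{xk}=B^{H+J+x_k}\ (k\ge2),\quad \ell_xV_{x1}=B^{H-|x|}.$$

The attributes and the number of customers are at most $QB^{H+J}$. We may therefore take $J=\Omega(\log N/\log\log N)$.

For each cell $y$, define

$$g_y(v,u)=\frac1{Qs_y}\Big(1+\frac v{\ell_y}\Big)\Big(1+s_y\sum_{k=1}^d\frac{u_k}{V_{yk}}\Big).$$

Serving each spoke of $y$ separately costs $2(d+1)/Q$ in total under $g_y$.

Write $u_0=v$. A route containing a fraction $\lambda>0$ of cell $x$ has $u_k\ge\lambda V_{xk}$ for $k=0,\dots,d$, and $vu_1\ge\lambda\ell_xV_{x1}$. If $x\ne y$, then either $x_k>y_k$ for some $k$, or $|x|<|y|$. Expanding $g_y$ gives, for such a route,

$$g_y(v,u)\ge\frac1Q\Big(\sum_{k=0}^d\frac{u_k}{V_{yk}}+\frac{vu_1}{\ell_yV_{y1}}\Big)\ge\frac{\lambda B}{Q}.\tag{8}$$

Fix $k\in\{0,\dots,d\}$ and $j\in\{1,\dots,J-1\}$. Call cell $x$ *low* if $x_k\le j$, and *high* otherwise. Let $W$ be the common value of $V_{xk}$ when $x_k=j$, and set

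$$f_{kj}(v,u)=\min\Big\{1+\frac{u_k}{QW},\ \min_{y\text{ high}}g_y(v,u)\Big\}.$$

This is a minimum of nonnegative, nondecreasing functions that are affine in each argument, so it lies in $\mathcal F_d$. Using one route for all low cells and one for each high spoke shows that its optimum is at most $2d+4$.

In the best split of $\sigma$ for $f_{kj}$, call a route *large* if the first term attains the minimum. Call a customer *misplaced* if it is high and on a large route, or low and on a route that is not large. A route containing a misplaced fraction $\lambda$ of a cell costs at least $\lambda B/Q$. This follows from (8) for low cells, and from $V_{xk}\ge BW$ for high cells.

We claim that $\sum_{k,j}Z_{f_{kj}}^\sigma\ge(Q-1)/2$. We may assume that this sum is less than $Q$. In each cell, the fraction of customers misplaced in any of the splits is then less than $Q^2/B<1$. Choose from each cell a representative that is never misplaced, and list the representatives in the order of $\sigma$.

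Each of the $Q-1$ adjacent pairs consists of a low and a high customer for some $(k,j)$. In that split, the large route containing the low customer ends before reaching the high one. A large route accounts for at most two pairs, one at each end, and costs at least 1. This proves the claim.

The average ratio over the functions $f_{kj}$ is therefore at least

$$\frac{Q-1}{2(d+1)(J-1)(2d+4)}\ge\frac{J^d}{4(d+1)(d+2)}.\qquad∎$$

## 6. HEURISTICS THAT USE THE COST FUNCTION

We now allow the heuristic to evaluate $f$.

**Theorem 5.** *For fixed $d$, a randomized polynomial-time heuristic finds, for any given $f\in\mathcal F_d$, a feasible solution of expected cost $O(\log\log N)Z_f^*$.*

**Theorem 6.** *If $d=1$ and all demands are equal, a deterministic polynomial-time heuristic finds, for any given $f\in\mathcal F_1$, a feasible solution of cost $O(Z_f^*)$.*

Both proofs begin by reducing the number of types. Let $F$ be the largest cost of a route with one customer, so that $F\le Z_f^*\le nF$. We may assume $F>0$.

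Consider the costs $c=2^jF/n\le2^{d+2}nF$ with $j\ge0$, and the vectors $u$ whose entries are powers of 2 in $[1,2nN]$. For each pair $(c,u)$, let $L$ be the largest number of the form $2^jr_i$, with $1\le j\le\log(4n)$, for which $f(L,u)\le c$. If such a number exists, call $(c,L,u)$ a *standard type*. There are $\tau=O((\log N)^{d+1})$ standard types.

**Lemma 6.** *Each optimal route can be assigned a standard type that it fits, so that the assigned costs sum to $O(Z_f^*)$.*

**Proof.** If the farthest customer of a route is at distance $r$, its length lies in $[2r,2nr]$. Round the length and attribute totals up to listed values. Each at most doubles, so by (1) the cost grows by a factor of at most $2^{d+1}$. Rounding this cost up to a listed value at most doubles it and adds $F/n$. There are at most $n$ routes. ∎

We also need two published results. Give the edges nonnegative rational capacities $y$, and let $\|y\|$ be the sum of capacity times length. Let $\kappa_i$ be the minimum capacity of a cut separating customer $i$ from the depot.

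**(T1)** One can compute in polynomial time a distribution on trees through the depot that has expected length at most $2\|y\|$ and contains each $i$ with probability at least $\min\{1,\kappa_i\}$. This is the arborescence packing theorem of Bang-Jensen, Frank and Jackson (1995), in the polynomial-time form of Post and Swamy (2015), applied with both directions of every edge.

**(T2)** If $\kappa_i\ge1$ for all $i\in C$, a minimum spanning tree on $C\cup\{0\}$ has length at most $2\|y\|$ (Goemans and Bertsimas 1993).

**Proof of Theorem 5.** Allow standard type $t$ for customer $i$ if the route serving only $i$ fits $t$. Put

$$b_t=c_t/L_t,\qquad q_{it}=c_t\max\{w_i,\ a_{i1}/u_{t1},\dots,a_{id}/u_{td}\}.$$

Suppose that a set $X$ of customers allowed for $t$ lies on a connected network through the depot of length $\ell$. Then $X$ can be served at cost

$$O\Big(c_t+b_t\ell+\sum_{i\in X}q_{it}\Big).\tag{9}$$

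To see this, double and shortcut the network into a path from the depot. Give customer $i$ weight $q_{it}/c_t$ plus $1/L_t$ times the length of its incoming edge, and apply Property 1. Each resulting route is feasible, has length at most $2L_t$, and has attribute totals at most $u_t$. It therefore costs at most $2c_t$.

Now solve the following linear program in nonnegative variables, with $x_{it}=0$ unless $t$ is allowed for $i$:

$$\begin{aligned}
\text{minimize}\quad&\sum_t\big(c_ts_t+b_t\|y_t\|\big)+\sum_{i,t}q_{it}x_{it}\\
\text{subject to}\quad&\textstyle\sum_tx_{it}=1,\qquad x_{it}\le s_t,\\
&y_t(\partial U)\ge x_{it}\quad\text{for }i\in U\subseteq\{1,\dots,n\}.
\end{aligned}$$

Here $\partial U$ is the set of edges leaving $U$. Minimum cut computations separate the constraints. By Lemma 6, the optimal value $\Phi$ is $O(Z_f^*)$, since a route fitting $t$ contributes at most $(d+3)c_t$. We may take $s_t=\max_ix_{it}\le1$.

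Let $\bar q_i=\sum_tq_{it}x_{it}$, and let $E_i$ be the set of allowed types with $q_{it}\le2\bar q_i$. These types carry $x$-mass at least $1/2$. Those among them with $x_{it}\ge1/(4\tau)$ carry mass at least $1/4$. Let $t(i)$ be one of the latter with largest $b_t$.

Divide the customers into classes according to the pair $(E_i,t(i))$. Membership of $t$ in $E_i$ is determined by $2d+2$ inequalities, each comparing a number that depends only on $t$ with one that depends only on $i$. There are thus at most $\tau(\tau+1)^{2d+2}$ classes.

Call $t$ *useful* for $i$ if $t\in E_i$ and $b_t\le b_{t(i)}$. All members of a class have the same useful types, and for each member these types carry mass at least $1/4$.

Perform $R$ independent rounds. In each round, independently for every $t$ and with probability $s_t$, draw a tree of type $t$ by applying (T1) to $y_t/s_t$. The expected value of the terms $c_t+b_t\ell$ in (9) is at most $2\Phi$ per round. Assign each customer that lies on a tree of a useful type to such a type. A customer is missed with probability at most $e^{-R/4}$.

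It remains to assign the missed customers. Consider a class $C$ with $t(i)=t$. Applying (T2) to $4\tau y_t$ and shortcutting gives a path from the depot through $C$ of length at most $16\tau\|y_t\|$. This path does not depend on the sampling.

Scan the path from the depot. Give each missed customer the type of its predecessor, and add the connecting edge to that type's network. If the first customer is missed, give it type $t$ and connect it to the depot. By induction, every customer receives a useful type, and each added edge costs at most $b_t$ per unit length.

Since $c_t\le4\tau c_ts_t$, the expected added cost for the class is at most

$$e^{-R/4}\big(c_t+16\tau b_t\|y_t\|\big)\le20\tau e^{-R/4}\Phi.$$

For a suitable $R=O(\log\log N)$, the sum over all classes is at most $\Phi$. The terms $q_{it}$ of the final assignment sum to at most $2\Phi$. Applying (9) to each type completes the proof. ∎

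**Proof of Theorem 6.** Let $Z$ be the least number $2^jF/n$ that is at least the total assigned cost in Lemma 6. Then $Z=O(Z_f^*)$, and we can try its $O(\log n)$ possible values. There are at most $g=O(\log n)$ standard types of any one cost, and the assignment uses at most $2^j$ types of cost $Z/2^j$.

Select all types of cost $Z/2^j$ with $2^j\ge g$. Their costs sum to at most $2Z$. For each $j\ge0$ with $2^j<g$, guess which types of cost $Z/2^j$ are used, and select them too. The number of guesses is at most

$$\prod_{j\ge0:\ 2^j<g}(eg/2^j)^{2^j}=2^{O(g)}=n^{O(1)}.$$

Apply **P** to all customers with unit masses. For each guess, assign every petal to a selected type of least price, concatenate the petals of each type, and apply Lemma 3. Return the cheapest solution found.

For the correct guess, the selected types have total cost at most $3Z$. Since demands are equal and $d=1$, the least price of a petal of given radius is a concave function of its number of customers. The reference petals of a route fitting $t$ have total price at most $16c_t$. By Lemma 2, our petals have total price $O(Z)$. ∎

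## 7. EXTENSIONS AND CONCLUSIONS

Total distance and concave bin costs each admit a heuristic with a constant ratio. Theorem 3 shows that no sequence of customers has a constant ratio for both, and Theorem 1 shows that the whole class $\mathcal F_1$ is no harder, up to a constant, than these two cases together. Each further attribute multiplies the best ratio by order $\log N/\log\log N$.

Several questions are not settled here. Our constants are large, and we have not tried to reduce them. For $d\ge2$, the lower bound uses a star and costs that are not subadditive, so better ratios may be possible in the plane or in Corollary 1. Finally, we prove no lower bound matching Theorem 5.
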